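# Hawkes Completions of a Coordinate of a Generalized Multivariate Hawkes Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized multivariate Hawkes processes allow several coordinates to have an event at the same time. We ask when a given coordinate can have all of its events in common with a classical Hawkes process whose kernel $h$ is prescribed and whose constant baseline may be arbitrarily large. We consider subcritical processes started from an empty past, with finitely many marks, constant positive baselines, and continuous kernels having a nonincreasing integrable majorant. When $h$ and all self-excitation kernels are positive at lag zero, the answer is governed by an index that compares the domains of the two generating functionals. The coupling exists on the whole half-line if the index is greater than one, and does not exist if it is less than one. We deduce a formula for the infimum of the branching ratios of the Hawkes processes that contain the coordinate. Exponential kernels approach this infimum, even when the coordinate has power-law memory. For two exponential kernels with different branching ratios, the coupling exists exactly when the values at zero and the branching ratios are both ordered.

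**Mathematics Subject Classification:** 60G55, 60E15.

**Contents.** 1. Introduction. 2. Completion of a coordinate. 3. The completion index. 4. Construction of a completion. 5. Markovian completions. 6. Applications. 7. Appendix.

## 1. Introduction

The point processes introduced by Hawkes [6] describe streams of events in which each event raises the rate of later ones. In the classical multivariate version, two coordinates never have an event at the same time. Bielecki, Jakubowski and Niewęgłowski [2] removed this restriction by introducing generalized multivariate Hawkes processes (GMHPs), which admit common event times. They also studied the individual coordinates of a GMHP. The intensity of a coordinate depends on the events of the other coordinates, and on which of its own events were common.

In this paper we ask how far the sharing of events can go. Given a coordinate of a GMHP and a kernel $h$, can the coordinate be coupled with a classical Hawkes process with kernel $h$ so that every one of its events is a common event? Equivalently, can it be completed to such a process by inserting events? We leave the baseline of the larger process free, so the question is to what extent immigration can replace excitation.

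The comparison results for Hawkes processes that we know of come from ordering intensities path by path. See Rolski and Szekli [15] and Kwieciński and Szekli [10] for the method, and [4, 8] for its use with Hawkes processes. For two linear processes with kernels $g$ and $h$, this method needs $g\le h$ at every lag, however large the baseline is (Proposition 2.3). In particular, it cannot place a process with a power-law kernel inside one with an exponential kernel.

We show that pointwise ordering is unnecessary. For subcritical processes with regular kernels and immediate self-excitation, and apart from a borderline case, the only obstruction is an exponential moment that is infinite for the coordinate and finite for the Hawkes process (Theorem 3.2). This gives a formula for the infimum of the branching ratios of completions (Theorem 5.2), and an explicit criterion for two exponential kernels with different branching ratios (Theorem 5.3).

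Several ideas have precedents. Aubrun and Nechita [1] showed that inequalities between exponential moments govern the stochastic order of high convolution powers on the real line. Domination of Poisson unions of finite sets by product measures was studied by Forsström, Gantert and Steif [5], and was related to exponential moments by Spinka [16]. There the dominating process is independent, whereas here it is self-exciting and we need the exact threshold. Our decoupling lemma uses a device of Liggett, Schonmann and Stacey [14], namely adding noise before estimating conditional probabilities. We combine it with a tree estimate of the kind used for polymer models [9]. The fixed point description of exponential moments of clusters is known; see [3, 7, 13].

The scope of the paper is limited in three ways. We treat linear processes with finitely many marks that start from an empty past. We do not decide the borderline case of Theorem 3.2. Finally, we prove that a finite baseline suffices, but we do not find the smallest one.

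Section 2 defines completions and recalls the cluster representation. Section 3 introduces the completion index and states the main theorem. Section 4 describes and then justifies the construction that proves it. Section 5 deals with exponential kernels, and Section 6 gives two applications. Two technical lemmas are proved in the Appendix. For background on marked point processes and Poisson processes we refer to [11, 12].

## 2. Completion of a coordinate

### 2.1 Definition

Let $N$ be a GMHP with marks in a finite set $E$ and with Hawkes kernel
$$
\kappa(t,\{y\})=\eta_y+\int_{(0,t)\times E}g_{xy}(t-s)\,N(ds,dx),\qquad y\in E. \tag{2.1}
$$
Thus $\kappa(t,\{y\})$ is the intensity of events with mark $y$. As in [2], a mark is a vector $x=(x_1,\dots,x_d)$, and $x_i=\Delta$ means that the $i$-th coordinate takes no part in the event.

We put $A=\{x\in E:x_1\ne\Delta\}$. Marks in $A$ are called *visible*, and the others *hidden*. The set of event times of the first coordinate, that is, of times of events with visible marks, is denoted by $X$. Only the pair $A\subset E$ matters below.

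If $E=A$ is a singleton, then $X$ is a classical Hawkes process. We write $Y_{\mu,h}$ for the classical process with baseline $\mu>0$ and kernel $h\ge0$. Its *branching ratio* is $\int_0^\infty h$.

A function on $[0,\infty)$ is called *regular* if it is nonnegative, continuous, and bounded by a finite nonincreasing integrable function. We make the following standing assumption.

**(A)** All $\eta_y$ are positive, all $g_{xy}$ are regular, and the matrix $G=(\int_0^\infty g_{xy})_{x,y\in E}$ has spectral radius less than one.

**Definition 2.1.** For point processes $X$ and $Y$ on $[0,\infty)$, we write $X\preceq Y$ if they have a coupling in which $X\subset Y$ almost surely. A kernel $h$ *completes* $X$ if $X\preceq Y_{\mu,h}$ for some finite $\mu$.

**Remark 2.2.** The relation $\preceq$ is transitive, since couplings can be glued. It is also preserved by independent superposition.

Unless the kernels are ordered, the two processes in a completion cannot both keep their Hawkes intensities in the joint filtration.

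**Proposition 2.3.** *Let $g$ and $h$ be continuous. Suppose that $X=Y_{\eta,g}$ and $Y=Y_{\mu,h}$ are coupled so that $X\subset Y$, and that both have their Hawkes intensities in the filtration generated by the pair. Then $g\le h$.*

*Proof.* The difference of the two intensities is the intensity of $Y\setminus X$, so it is nonnegative almost everywhere. Fix $0<\epsilon<t$ and $n\ge1$. Consider the event that $X$ has $n$ points in $(0,\epsilon)$ and $Y$ has no other point in $(0,t+\epsilon]$. Along such paths, common events have intensity at least $\eta$ and the total intensity is bounded. Hence the event has positive probability. On this event the ordering of the intensities gives
$$
n\min_{[t-\epsilon,t+\epsilon]}g\le\mu+n\max_{[t-\epsilon,t+\epsilon]}h .
$$
Let $n\to\infty$ and then $\epsilon\to0$. ∎

### 2.2 Clusters and generating functionals

We use the cluster representation of [7]; see also [2, Sections 2.2 and 4]. Immigrants with mark $x$ arrive at rate $\eta_x$. An individual $(s,x)$ has children $(t,y)$, $t>s$, according to a Poisson process with density $g_{xy}(t-s)$. An individual together with its descendants is a *cluster*. It follows that increasing the baselines or the kernels increases the process in the order $\preceq$. Baselines add when independent processes with the same kernels are superposed.

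We will also use other Poisson branching rules $k$ on $[0,\infty)\times E$. We write $k\varphi(s,x)$ for the integral of $\varphi$ against the offspring intensity of $(s,x)$. For a measurable weight $F\ge1$, put
$$
V_{k,F}(s,x)=\log\mathbb E\prod F(t,y),\qquad w_{k,F}=Fe^{V_{k,F}},
$$
where the product is over the proper descendants of $(s,x)$. The exponential formula for Poisson processes, applied generation by generation, shows that $V_{k,F}$ is the increasing limit of the iterates of $V\mapsto k(Fe^V-1)$ started at zero. Therefore $V_{k,F}=k(w_{k,F}-1)$, and
$$
V\ge0,\quad k(Fe^V-1)\le V\quad\Longrightarrow\quad V_{k,F}\le V. \tag{2.2}
$$
We call such a $V$ a *supersolution* for $(k,F)$.

Let $\mathcal U$ be the set of bounded nonnegative Borel functions on $[0,\infty)$ with bounded support. For $u\in\mathcal U$ define
$$
\mathcal L_X(u)=\mathbb E\prod_{t\in X}(1+u(t)).
$$
With $F(t,x)=1+u(t)\mathbf 1_A(x)$, we have
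$$
\mathcal L_X(u)=\exp\Big(\sum_{x\in E}\eta_x\int_0^\infty\big(w_{g,F}(t,x)-1\big)\,dt\Big). \tag{2.3}
$$
So $\mathcal L_X(u)$ is finite if and only if $w_{g,F}$ is integrable over bounded time intervals. This condition does not involve the baselines.

We will use the norm
$$
[\varphi]=\sup_{s\ge0}\sum_{x\in E}\int_s^{s+1}|\varphi(t,x)|\,dt .
$$
If $\bar g$ is a nonincreasing integrable majorant of all the $g_{xy}$, then
$$
\sup|g\varphi|\le B[\varphi],\qquad B=\sum_{i\ge0}\bar g(i). \tag{2.4}
$$
Finally, for small $\epsilon>0$ the vector $V^0=\epsilon(\mathrm{Id}-G)^{-1}\mathbf 1$ satisfies
$$
0<V^0\le1,\qquad G(e^{V^0}-1)<V^0. \tag{2.5}
$$
Functions of vectors and inequalities between vectors are understood coordinatewise.

## 3. The completion index

**Definition 3.1.** The *completion index* of $X$ with respect to $h$ is
$$
\Theta(X,h)=\sup\big\{c\ge0:\ \mathcal L_X(cu)<\infty\text{ for every }u\in\mathcal U\text{ with }\mathcal L_{Y_{1,h}}(u)<\infty\big\}.
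$$

The index uses only the finiteness of exponential moments, each taken over a bounded time interval. Nevertheless, it controls pathwise inclusion on the whole half-line.

**Theorem 3.2.** *Assume (A), and suppose that $g_{xx}(0)>0$ for every $x\in E$. Let $h$ be regular, with $h(0)>0$ and $\int_0^\infty h<1$.*

*(i) If $\Theta(X,h)<1$, then $h$ does not complete $X$.*

*(ii) If $\Theta(X,h)>1$, then $h$ completes $X$.*

Part (i) is immediate, since $X\preceq Y$ implies $\mathcal L_X\le\mathcal L_Y$. Part (ii) is proved in Section 4. The theorem gives the value of the index a direct meaning.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, let $X_p$ be obtained by keeping each point of $X$ independently with probability $p\in(0,1)$. Then $h$ completes $X_p$ if $p<\Theta(X,h)$, and does not complete it if $p>\Theta(X,h)$.*

*Proof.* Attach to every event of $N$ an independent coin toss, and regard it as part of the mark. The new process satisfies the same assumptions, and $X_p$ is its visible part for a suitable set of marks. Since $\mathcal L_{X_p}(u)=\mathcal L_X(pu)$, its index is $\Theta(X,h)/p$. ∎

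## 4. Construction of a completion

Throughout this section the assumptions of Theorem 3.2(ii) hold. Put $\rho=\int_0^\infty h$, and fix $c>1$ with $c^2<\Theta(X,h)$. We choose $\bar g$ so that it also majorizes $h$. We fix $a\in(0,1]$ such that $h\ge a$ and $g_{xx}\ge a$ on $[0,3a]$ for all $x$.

The construction cuts the clusters of $N$ into pieces whose duration is at most logarithmic in their size. It makes the pieces independent, at the price of making large pieces more frequent. It then inserts each group of pieces into one cluster of the Hawkes process.

The constants $\delta$ and $M$, the mesh $\tau$, the block length $\ell$ and the number $\varepsilon$ are fixed, in this order, in Section 4.2. The letter $C$ denotes constants that depend only on $g,h,\bar g,a,c$.

### 4.1 Description of the construction

**Step 1) Rounding.** Let $\tau\le a/2$ be the reciprocal of an integer. The intervals $[i\tau,(i+1)\tau)$ are called *cells*, and $\underline t$ denotes the left end of the cell of $t$. For $\underline s\le\underline t$ put
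$$
h^\tau(s,t)=\inf h(t'-s'),\qquad g^\tau_{xy}(s,t)=\sup g_{xy}(t'-s'),
$$
where $s'\le t'$ range over the cells of $s$ and $t$.

Let $Y^\tau_\mu$ be the cluster process with baseline $\mu$ and offspring density $h^\tau(s,t)\mathbf 1_{\{t>s\}}$. Then $Y^\tau_\mu\preceq Y_{\mu,h}$. The clusters of $Y^\tau_\mu$, regarded as finite sets, form a Poisson process. We denote its intensity by $\mu\Lambda$.

We also define a *rounded* version of $N$, in which an individual $(s,x)$ reproduces as follows.

- Children with a visible mark $y$ are born with density $g^\tau_{xy}(s,t)$ on $\{t>s\}$.
- Children with a hidden mark $y$ are born with density $g^\tau_{xy}(s,t)$ on $\{t\ge\underline s\}$. Each is then moved from $t$ to $\max(s,\underline t)$.

The immigrants are those of $N$, except that a hidden immigrant is moved from $t$ to $\underline t$. Individuals that share a position reproduce independently.

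Let $X^\tau$ be the set of visible times of the rounded process. By induction over generations, each individual of $N$ can be matched with a distinct rounded individual that has the same mark, lies in the same cell, and is not later. Matched visible individuals have equal times. Hence $X\preceq X^\tau$.

**Step 2) Cutting into pieces.** Let $\ell\ge1$ be an integer and let $\varepsilon\in(0,1)$. The intervals $B_j=[j\ell,(j+1)\ell)$ are called *blocks*. Every immigrant of the rounded process is declared a *root*.

For a root in $B_j$, let $n_m$ be the number of individuals of its cluster in $B_{j+m}$. Put
$$
r=\min\{m\ge1:\ n_m\le\varepsilon(n_0+\dots+n_m)\}.
$$
The *piece* $p$ of this root is the part of its cluster in $B_j\cup\dots\cup B_{j+r}$, with its genealogy. Its number of individuals is denoted by $|p|$. Children of members of $p$ born after $B_{j+r}$ are declared new roots. In this way every individual belongs to exactly one piece.

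For $1\le m<r$ we have $n_m\ge1$ and $n_0+\dots+n_{m-1}<(1-\varepsilon)(n_0+\dots+n_m)$. Therefore
$$
r\le|p|,\qquad r\le1+\varepsilon^{-1}\log|p|. \tag{4.1}
$$

**Step 3) Decoupling.** A finite sequence of pieces rooted in the same block is called a *bundle*. Its size is the sum of the sizes of its pieces. Let $\Xi_j$ be the bundle of all pieces rooted in $B_j$, listed in uniformly random order.

Let $\nu_j$ be the law of a piece whose root is chosen uniformly in $B_j\times E$ and, if hidden, moved to the left end of its cell. Put $\theta=3M$, and define a measure on nonempty bundles by
$$
D_j=\sum_{k\ge1}\theta^{-k}\big(e^{4\delta|p|}\nu_j(dp)\big)^{\otimes k}. \tag{4.2}
$$
Let $\Pi_j$, $j\ge0$, be independent Poisson processes with intensities $12D_j$. When the baselines $\eta_x$ are small, we couple them with the rounded process so that every nonempty $\Xi_j$ is a point of $\Pi_j$.

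**Step 4) Covering.** Consider a bundle of size $n$ rooted in $B_0$. By (4.1) it lies in the interval
$$
I_n=\big[0,\ \ell(2+\lfloor\varepsilon^{-1}\log n\rfloor)\big).
$$
Number the cells of $I_n$ by $1,\dots,L$. Let $h_i$ be the value of $h^\tau$ on two cells whose indices differ by $i$, so that $h_0,h_1\ge a$. For $\mathbf z\in[0,\infty)^L$ put
$$
|\mathbf z|=\sum_iz_i,\qquad \lambda_i(\mathbf z)=\sum_{l<i}z_lh_{i-l},\qquad H_i=\tau\sum_{i<l\le L}h_{l-i},
$$
and
$$
\mathcal I(\mathbf z)=\sum_{i=1}^L\Big(\int_0^1z_i\log\frac{z_i}{\tau(\lambda_i(\mathbf z)+vh_0z_i)}\,dv-z_i+H_iz_i\Big). \tag{4.3}
$$
Terms with $z_i=0$ are zero.

Let $\mathbf m$ be the vector of the numbers of visible individuals of the bundle in the cells. For each pair $(n,\mathbf m)$, fix a minimizer $\mathbf z^*$ of $\mathcal I(\mathbf z)-\tau|\mathbf z|$ over $\mathbf z\ge\mathbf m$, and put $k_i=\lfloor z^*_i\rfloor+1$.

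Add $k_i-m_i$ independent uniform points in the $i$-th cell to the visible times of the bundle. Then let all the resulting points have children after the end of $I_n$, and further descendants, according to $h^\tau$. We call the set so obtained the *cover* of the bundle. Bundles rooted in other blocks are covered by translation.

**Step 5) Superposition.** Cover all the points of all the $\Pi_j$ independently. We will show that the covers form a Poisson process with intensity at most $\mu\Lambda$, for some finite $\mu$. Adding independent clusters with the missing intensity produces $Y_\mu^\tau$.

### 4.2 Justification of the construction

We first turn the assumption on the index into a uniform estimate. This fixes $\delta$ and $M$.

**Proposition 4.1.** *There are $\delta\in(0,1]$ and $M\ge1$ such that the following holds for all sufficiently small $\tau$ and all $\ell$ and $\varepsilon$. If $u\in\mathcal U$ and $\mathcal L_{Y^\tau_1}(u)<\infty$, then*
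$$
\int e^{7\delta|p|}\prod_{(t,x)\in p,\ x\in A}(1+u(t))\ \nu_0(dp)\le M. \tag{4.4}
$$

*Proof.* Put
$$
\omega(\tau)=\sum_{i\ge0}\sup|f(t)-f(t')|,
$$
where the supremum is over $f\in\{h\}\cup\{g_{xy}\}$, $t\in[i,i+1]$, and $t'\ge0$ with $|t-t'|\le2\tau$. By regularity and dominated convergence, $\omega(\tau)\to0$ as $\tau\to0$.

Take constants $\delta_0\le1$ and $M_0$ for which Lemma 7.1 holds both for $g$ and for $h$. Put $\delta=\delta_0/8$.

Apply Lemma 7.1 to the rule $h^\tau$, with $v=u/c$. The functions $V$ and $w$ belonging to $h^\tau$ and the weight $e^{\delta_0}(1+u/c)$ satisfy $[w]\le M_0$. Hence, for small $\tau$,
$$
h\big((1+u/c)e^{V+\delta_0}-1\big)=h(w-1)\le V+M_0\,\omega(\tau)\le V+\delta_0 .
$$
By (2.2) and (2.3), $\mathcal L_{Y_{1,h}}(u/c)<\infty$. Since $c^2<\Theta(X,h)$, it follows that $\mathcal L_X(cu)<\infty$.

Now apply Lemma 7.1 to $g$, with $v=u\mathbf 1_A$. From here on, $V$ and $w$ belong to $g$ and the weight $e^{8\delta}(1+u\mathbf 1_A)$. We have $[w]\le M_0$, and $V\le BM_0$ by (2.4). On hidden marks, $w=e^{8\delta+V}\le C$.

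If $t$ and $t'$ lie in the same cell $Q$, then the identity $V=g(w-1)$ gives
$$
|V(t,y)-V(t',y)|\le\bar g(0)\sum_x\int_Qw(s,x)\,ds+M_0\,\omega(\tau).
$$
For hidden $y$, let $O(t,y)$ be the oscillation of $w(\cdot,y)$ on the cell of $t$. For visible $y$, let $O(t,y)=0$. Integrating the last inequality yields $[O]\le C(\tau+\omega(\tau))$.

Let $\hat g$ denote the rounded rule. It moves hidden children only within their cells, and the additional hidden births on $[\underline s,s]$ have mean at most $C\tau$. Thus
$$
\begin{aligned}
\hat g(w-1)(s,x)&\le\sum_y\int_s^\infty g^\tau_{xy}(s,t)\,(w-1+O)(t,y)\,dt+C\tau\\
&\le V(s,x)+C(\tau+\omega(\tau)).
\end{aligned}
$$
For small $\tau$, chosen independently of $u$, this shows that $V+\delta$ is a supersolution for $\hat g$ and the weight $F=e^{7\delta}(1+u\mathbf 1_A)$. Hence $w_{\hat g,F}\le w$. In particular, rounded clusters are finite.

A piece is contained in the cluster of its root. We obtain (4.4) by averaging over the root, using $[w]\le M_0$ for visible roots and $w\le C$ for hidden ones. ∎

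Next we justify Step 3. Put $\sigma=\delta/(2\theta)$.

**Proposition 4.2.** *Let $\tau$ be as in Proposition 4.1. One can choose $\ell$ and $\varepsilon$ so that the coupling in Step 3 exists whenever $\ell|E|\max_x\eta_x\le\sigma$.*

*Proof.* We verify the assumptions of Lemma 7.2. The number $r$ in Step 2 is a stopping time for the exploration of a cluster block by block. So the children born after the end of a piece are, given the piece, Poisson.

Consequently, given $\Xi_0,\dots,\Xi_{j-1}$, the pieces rooted in $B_j$ form a Poisson process. Its density with respect to $\nu_j$ has the form
$$
\zeta^\circ(p')+\sum_{i<j}\sum_{p\in\Xi_i}\zeta(p,p').
$$
If $p'$ has root $(t,y)$, then $\zeta^\circ(p')=\ell|E|\eta_y$ and
$$
\zeta(p,p')=\ell|E|\sum_{(s,x)\in p}g^\tau_{xy}(s,t)\ \mathbf 1_{\{\text{the last block of }p\text{ precedes }B_j\}} .
$$
Condition (a) of Lemma 7.2 follows from the bound on the baselines, from (4.4) with $u=0$, and from translation invariance.

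Put $\gamma_m=\ell|E|\bar g(m\ell)$. Let $p$ be a piece of size $n$ rooted in $B_i$. Its last block contains at most $\varepsilon n$ individuals. So, for $p'$ rooted in $B_{i+m}$,
$$
\zeta(p,p')\le\zeta_{i+m}(p):=\varepsilon n\gamma_0\mathbf 1_{\{m=r+1\}}+\sum_{l=0}^rn_l\,\gamma_{m-l-1}\mathbf 1_{\{m\ge l+2\}} .
$$
With $\chi=\varepsilon\gamma_0+\sum_{m\ge1}\gamma_m$, this gives $\sum_m\zeta_{i+m}(p)\le n\chi$. Since $r\le n$ and $n_l\le n$, it also gives
$$
\sum_{m\ge1}\ \sup_{|p|=n}\zeta_{i+m}(p)\le n(n+1)\chi .
$$
Therefore the numbers $b_m=\sup_p\zeta_{i+m}(p)/(e^{\delta|p|}-1)$ satisfy
$$
\sum_{m\ge1}b_m\le\chi\sum_{n\ge1}\frac{n(n+1)}{e^{\delta n}-1}.
$$
Finally, $\sum_{m\ge1}\gamma_m\le2|E|\int_{\ell/2}^\infty\bar g$. Taking first $\ell$ large and then $\varepsilon$ small makes $\chi$ as small as we wish. Conditions (b) and (c) follow. ∎

We turn to Step 4. Let $U_{\mathbf k}$ be the law of a configuration with $k_i$ independent uniform points in the $i$-th cell of $I_n$. Let $\Lambda_j$ be the restriction of $\Lambda$ to clusters that start in $B_j$. Let $\Lambda_{0,n}$ be the image of $\Lambda_0$ under intersection with $I_n$.

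**Lemma 4.3.** *Put $c_0=(\rho-1-\log\rho)/2>0$. For sufficiently small $\tau$, the following hold for all $\ell,\varepsilon,n$.*

*(i) The function $\mathcal I$ is continuous, convex and positively homogeneous, and*
$$
(c_0+\tau)|\mathbf z|\le\mathcal I(\mathbf z)\le C|\mathbf z|\log(1/\tau).
$$

*(ii) For every $\mathbf k\in\{0,1,\dots\}^L$, the probability that $Y^\tau_{h_0}$ has cell counts $\mathbf k$ in $I_n$ is at most $e^{-\mathcal I(\mathbf k)}$.*

*(iii) If all $k_i\ge1$, then*
$$
\Lambda_{0,n}\ge(C|\mathbf k|)^{-2L}\,e^{-\mathcal I(\mathbf k)-C\tau|\mathbf k|}\,U_{\mathbf k}.
$$

*Proof.* (i) Convexity and homogeneity follow from the same properties of $(x,y)\mapsto x\log(x/y)$. The $i$-th integral in (4.3) lies between $z_i\log\big(z_i/(\tau\bar g(0)|\mathbf z|)\big)$ and $z_i\log\big(e/(\tau a)\big)$. This gives continuity where $z_i=0$, and elsewhere dominated convergence applies. Since $H_i\le\rho$, it also gives the upper bound.

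For $\mathbf z\ne0$ put $\rho'=|\mathbf z|^{-1}\sum_i(H_i+\tau h_0/2)z_i$. The inequality $h^\tau\le h$, used at the midpoints of the cells, shows that $\rho'\le\rho$. By the log-sum inequality,
$$
\mathcal I(\mathbf z)\ge|\mathbf z|\,(-\log\rho'-1+\rho'-\tau h_0/2)\ge|\mathbf z|\,(2c_0-C\tau).
$$

(ii) Put
$$
P(\mathbf k)=\prod_{i=1}^L\frac{\tau^{k_i}}{k_i!}\,e^{-H_ik_i}\prod_{l=1}^{k_i}\big(\lambda_i(\mathbf k)+lh_0\big).
$$
For $k\ge1$, the ratio of $\prod_{l=1}^k(\lambda+lh_0)$ to $\exp\int_0^k\log(\lambda+vh_0)\,dv$ is at least one and is nonincreasing in $\lambda\ge0$. At $\lambda=0$ it equals $k!\,e^k/k^k$, which is at most $ek$. Hence
$$
e^{-\mathcal I(\mathbf k)}\prod_{i:\,k_i\ge1}(ek_i)^{-1}\le P(\mathbf k)\le e^{-\mathcal I(\mathbf k)}. \tag{4.5}
$$

The density of $Y^\tau_{h_0}$ on $I_n$ is the product of the intensities at its points, times the exponential of minus the integrated intensity. At the $l$-th point of the $i$-th cell the intensity is $\lambda_i(\mathbf k)+lh_0$. Each point of that cell contributes between $H_i$ and $H_i+\tau h_0$ to the integrated intensity. So the probability in (ii) is at most $P(\mathbf k)$.

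(iii) The density of $\Lambda_{0,n}$ at $t_1<\dots<t_{|\mathbf k|}$, with $t_1\in B_0$, is
$$
\prod_{l\ge2}\Big(\sum_{l'<l}h^\tau(t_{l'},t_l)\Big)\exp\Big(-\sum_l\int_{I_n\cap(t_l,\infty)}h^\tau(t_l,t)\,dt\Big).
$$
Compare the first product with the products in $P(\mathbf k)$. In each cell, the factor $\lambda_i(\mathbf k)+k_ih_0\le\bar g(0)|\mathbf k|$ is missing. In the first cell it is replaced by $1$, and in the others by $\lambda_i(\mathbf k)\ge h_1\ge a$. Hence
$$
\Lambda_{0,n}\ge(C|\mathbf k|)^{-L}e^{-\tau h_0|\mathbf k|}P(\mathbf k)\,U_{\mathbf k},
$$
and (4.5) completes the proof. ∎

Part (i) shows that the minimizer in Step 4 exists.

**Proposition 4.4.** *For sufficiently small $\tau$, and for all $\ell$ and $\varepsilon$, there is a finite $\mu_0$ such that, for every $j$, the image of $D_j$ under covering is at most $\mu_0\Lambda_j$.*

*Proof.* By translation we may take $j=0$. Fix $n$ and $\mathbf m$. Let $q(n,\mathbf m)$ be the $D_0$-mass of the bundles with size $n$ and visible counts $\mathbf m$.

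We first show that the visible times of these bundles are distributed according to a measure bounded by
$$
e^{C\tau n}\,q(n,\mathbf m)\,U_{\mathbf m}. \tag{4.6}
$$
Fix the *shape* of the bundle, by which we mean its genealogical trees together with the mark and the cell of every individual. The stopping rule of Step 2 and the weights in (4.2) depend only on the shape. The positions of the hidden individuals are determined by the shape and the visible times.

For a fixed shape, the joint density of the visible times is a product of three factors.

- The first is a constant.
- The second is the indicator that each visible individual is later than its visible ancestors.
- The third is $e^{-S}$, where $S$ is the sum, over all individuals, of the mean number of visible children in the individual's own cell. We have $0\le S\le|E|\bar g(0)\tau n$.

To obtain the density of the unlabelled configuration, we sum over the assignments of its points to the visible individuals. The number of assignments allowed by the cells and by the indicator is the same for all configurations with counts $\mathbf m$. So this density is constant up to a factor $e^{C\tau n}$. Summing over shapes proves (4.6).

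Next we bound $q(n,\mathbf m)$. For $\mathbf y\in\mathbb R^L$ let
$$
\mathcal J(\mathbf y)=\min\{\mathcal I(\mathbf z)-\tau|\mathbf z|:\ \mathbf z\ge\mathbf y,\ \mathbf z\ge0\}.
$$
By Lemma 4.3(i), $\mathcal J$ is finite and sublinear on $\mathbb R^L$. So there is $\phi\in\mathbb R^L$ with $\phi\cdot\mathbf y\le\mathcal J(\mathbf y)$ for all $\mathbf y$, and with equality at $\mathbf m$. Since $\mathcal J(\mathbf y)=0$ for $\mathbf y\le0$, we have $\phi\ge0$.

Let $u$ equal $e^{\phi_i}-1$ on the $i$-th cell and zero outside $I_n$. By Lemma 4.3(ii),
$$
\mathcal L_{Y^\tau_{h_0}}(u)\le\sum_{\mathbf k}e^{\phi\cdot\mathbf k-\mathcal I(\mathbf k)}\le\sum_{\mathbf k}e^{-\tau|\mathbf k|}<\infty .
$$
Finiteness does not depend on the baseline, so (4.4) applies to $u$. By (4.2),
$$
q(n,\mathbf m)\,e^{3\delta n+\phi\cdot\mathbf m}\le\sum_{k\ge1}(M/\theta)^k<1 .
$$
Since $\phi\cdot\mathbf m=\mathcal I(\mathbf z^*)-\tau|\mathbf z^*|$, this means that
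$$
q(n,\mathbf m)\le\exp\big(-3\delta n-\mathcal I(\mathbf z^*)+\tau|\mathbf z^*|\big). \tag{4.7}
$$

Now let $\mathbf k$ be the vector chosen in Step 4. Lemma 4.3(i) and subadditivity give
$$
c_0|\mathbf z^*|\le\mathcal I(\mathbf m)\le Cn\log(1/\tau),\qquad
\mathcal I(\mathbf k)\le\mathcal I(\mathbf z^*)+CL\log(1/\tau).
$$
Also $|\mathbf k|\le|\mathbf z^*|+L$. Adding the uniform points turns $U_{\mathbf m}$ into $U_{\mathbf k}$. By (4.6), (4.7) and Lemma 4.3(iii), the resulting measure on configurations in $I_n$ is at most
$$
\exp\big(-3\delta n+Cn\tau\log(1/\tau)+C'\log^2(n+1)\big)\,\Lambda_{0,n}.
$$
Here $C'$ may depend on $\tau,\ell,\varepsilon$, but $C$ does not. We require $\tau$ to be so small that $C\tau\log(1/\tau)\le\delta$.

Reproduction after the end of $I_n$ turns $\Lambda_{0,n}$ into $\Lambda_0$. For each $n$ there are at most $(n+1)^L$ vectors $\mathbf m$, and $L=O(\log(n+1))$. Hence the constants above have a finite sum over $\mathbf m$ and $n$. We take this sum as $\mu_0$. ∎

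We can now conclude the construction.

*Proof of Theorem 3.2(ii).* Fix $\delta$ and $M$ by Proposition 4.1. Then fix $\tau$ small enough for Propositions 4.1 and 4.4, and then $\ell$ and $\varepsilon$ by Proposition 4.2.

Suppose first that $\ell|E|\max_x\eta_x\le\sigma$. By Proposition 4.2, $X^\tau$ is contained in the union of the covers of the points of the $\Pi_j$. By the marking and mapping theorems, these covers form a Poisson process. By Proposition 4.4, its intensity is at most $12\mu_0\sum_j\Lambda_j=12\mu_0\Lambda$. Therefore
$$
X\preceq X^\tau\preceq Y^\tau_{12\mu_0}\preceq Y_{12\mu_0,\,h}.
$$

In general, $N$ is a superposition of $m$ independent processes with baselines $\eta_x/m$. For large $m$ the first case applies to each of them. Superposing the couplings gives $X\preceq Y_{12m\mu_0,\,h}$. ∎

## 5. Markovian completions

A Hawkes process with an exponential kernel becomes Markov when its intensity is included in the state; see [2, Section 5]. We now show that such processes give completions with nearly minimal branching ratio.

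For $\alpha>0$ and $\rho\in(0,1)$ put
$$
h_{\alpha,\rho}(t)=\alpha e^{-\alpha t/\rho},\qquad
\Phi_\rho(z)=z\Big(1-\frac{\log z}{\rho}\Big),\qquad
\psi(\rho)=\frac{e^{\rho-1}}{\rho}-1 .
$$
The kernel $h_{\alpha,\rho}$ has branching ratio $\rho$. The function $\Phi_\rho$ is positive and concave on $(0,1]$, and attains its maximum $1+\psi(\rho)$ at $e^{\rho-1}$. The function $\psi$ decreases strictly from $\infty$ to $0$ on $(0,1)$.

**Lemma 5.1.** *Let $Y=Y_{\mu,h_{\alpha,\rho}}$ and $u\in\mathcal U$. Then $\mathcal L_Y(u)<\infty$ if and only if there is a locally absolutely continuous function $z:[0,\infty)\to(0,1]$, bounded away from zero, such that*
$$
z'\ge\alpha\big(1+u-\Phi_\rho(z)\big)\quad\text{almost everywhere}. \tag{5.1}
$$
*In that case,*
$$
\int_s^tu\le\psi(\rho)(t-s)+1/\alpha,\qquad 0\le s<t. \tag{5.2}
$$

*Proof.* Write $h=h_{\alpha,\rho}$. If $\mathcal L_Y(u)<\infty$, then $V=V_{h,1+u}$ is bounded and absolutely continuous. Differentiating $V=h((1+u)e^V-1)$ gives
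$$
(\alpha/\rho)V-V'=\alpha\big((1+u)e^V-1\big).
$$
For $z=e^{-V}$ this is (5.1) with equality.

Conversely, (5.1) gives the last display with $\ge$, for $V=-\log z$. Integrating against $e^{-\alpha(t-s)/\rho}$ over $t>s$ shows that $V$ is a bounded supersolution. Finally, (5.1) implies $u\le\psi(\rho)+z'/\alpha$, which gives (5.2). ∎

For the process (2.1), define
$$
u_*=\sup\big\{u\ge0:\ G\big((1+u\mathbf 1_A)e^V-1\big)\le V\text{ for some }V\in[0,\infty)^E\big\}. \tag{5.3}
$$
By (2.5), $u_*>0$. Let $\rho_*\in[0,1)$ be the solution of $\psi(\rho_*)=u_*$, with $\rho_*=0$ if $u_*=\infty$. It depends only on $G$ and $A$. For a classical process, maximizing $(1+V/G)e^{-V}$ shows that $\rho_*$ is the branching ratio.

**Theorem 5.2.** *Assume (A).*

*(i) If a nonnegative integrable kernel $h$ completes $X$, then $\int_0^\infty h\ge\rho_*$.*

*(ii) If $\rho_*<\rho<1$, then $h_{\alpha,\rho}$ completes $X$ for all sufficiently large $\alpha$.*

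*Thus $\rho_*$ is the infimum of the branching ratios of the classical Hawkes processes that contain $X$.*

*Proof.* (i) Suppose that $X\preceq Y_{\mu,h}$ and $\int h<\rho<\rho_*$. Put $u=\psi(\rho)$, so that $u>u_*$. The constant $1-\rho$ is a supersolution for $(h,1+u)$, and $(1+u)e^{1-\rho}=1/\rho$. By (2.3) and domination,
$$
\log\mathcal L_X(u\mathbf 1_{[0,T]})\le\mu T/\rho,\qquad T>0 .
$$
Let $Z_x(t)$ be the number of visible individuals born by time $t$ in the cluster of $(0,x)$. The left side above equals
$$
\sum_x\eta_x\int_0^T\big(\mathbb E(1+u)^{Z_x(t)}-1\big)\,dt .
$$
Dividing by $T$ and letting $T\to\infty$, we see that $\mathbb E(1+u)^{Z_x(\infty)}<\infty$ for every $x$. Then $V_{g,1+u\mathbf 1_A}$ is finite and does not depend on time. It satisfies the inequality in (5.3), which contradicts $u>u_*$.

(ii) Choose $c>1$ with $c\psi(\rho)<u_*$. The map $(\phi,V)\mapsto G(e^{\phi\mathbf 1_A+V}-1)-V$ is convex in each coordinate, and it is strictly negative at $(0,V^0)$ by (2.5). It is nonpositive at some point with $\phi>\log(1+c\psi(\rho))$. A convex combination of these two points gives a vector $V\ge0$ with
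$$
G\big((1+c\psi(\rho)\mathbf 1_A)e^V-1\big)<V. \tag{5.4}
$$
Adding a small multiple of $e^{-t}$ to each $g_{xx}$ enlarges $X$ and preserves (A) and (5.4). So we may assume that $g_{xx}(0)>0$ for all $x$.

Let $u\in\mathcal U$ satisfy (5.2). Apply (5.2) on consecutive intervals of length $\alpha^{-1/2}$ starting at $s$. This gives
$$
\int_s^\infty g_{xy}(t-s)u(t)\,dt\le\big(\psi(\rho)+\alpha^{-1/2}\big)\,G_{xy}(\alpha),
$$
where $G_{xy}(\alpha)$ is the upper Riemann sum of $g_{xy}$ with mesh $\alpha^{-1/2}$. By regularity, $G_{xy}(\alpha)\to G_{xy}$ as $\alpha\to\infty$.

Hence, for large $\alpha$, (5.4) makes $V$ a supersolution for $(g,1+cu\mathbf 1_A)$, simultaneously for all such $u$. By Lemma 5.1, $\Theta(X,h_{\alpha,\rho})\ge c>1$, and Theorem 3.2 applies. ∎

When $X$ itself has an exponential kernel, the admissible values of $\alpha$ can be found exactly.

**Theorem 5.3.** *Let $\eta,\alpha_1,\alpha_2>0$, and let $\rho_1,\rho_2\in(0,1)$ be different. Then $h_{\alpha_2,\rho_2}$ completes $X=Y_{\eta,h_{\alpha_1,\rho_1}}$ if and only if*
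$$
\alpha_1\le\alpha_2\qquad\text{and}\qquad\rho_1<\rho_2 .
$$

*Proof.* Write $Y=Y_{1,h_{\alpha_2,\rho_2}}$. The condition $\rho_1<\rho_2$ is necessary by Theorem 5.2(i).

Suppose that $\alpha_1>\alpha_2$. Take $r\in(1/\alpha_1,1/\alpha_2)$ and $u=(r/\epsilon)\mathbf 1_{[0,\epsilon]}$. For small $\epsilon$, the function
$$
z(t)=1-\alpha_2(1+r/\epsilon)(\epsilon-t)^+
$$
is bounded away from zero and satisfies (5.1) for $Y$. On the other hand, (5.2) fails for $X$. So $\mathcal L_Y(u)<\infty=\mathcal L_X(u)$, and there is no completion.

Now let $\rho_1<\rho_2$. If $\alpha_1=\alpha_2$, the kernels are ordered pointwise and a completion exists. Suppose that $\alpha_1<\alpha_2$. Let $\mathcal L_Y(u)<\infty$, and let $z$ satisfy (5.1) for $Y$. For $c>1$ close to one, put
$$
\beta=c\alpha_1/\alpha_2<1,\qquad z_1=\beta z+(1-\beta)e^{\rho_2-1}.
$$
Since $z_1$ lies between $z$ and the maximizer of $\Phi_{\rho_2}$, we have $\Phi_{\rho_2}(z_1)\ge\Phi_{\rho_2}(z)$.

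Moreover, $z_1$ stays in a compact subset of $(0,1)$ that can be chosen independently of $u$ and of $c$ near one. On this set $\Phi_{\rho_1}-\Phi_{\rho_2}$ has a positive minimum. So, for $c$ close enough to one,
$$
\Phi_{\rho_1}(z_1)\ge\Phi_{\rho_2}(z)+(c-1)\psi(\rho_2)\ge1+c\big(\Phi_{\rho_2}(z)-1\big).
$$
Consequently,
$$
z_1'\ge c\alpha_1\big(1+u-\Phi_{\rho_2}(z)\big)\ge\alpha_1\big(1+cu-\Phi_{\rho_1}(z_1)\big).
$$
By Lemma 5.1, $\mathcal L_X(cu)<\infty$. The index is therefore greater than one, and Theorem 3.2 applies. ∎

**Remark 5.4.** Pointwise ordering of the two kernels would also require $\alpha_2/\rho_2\le\alpha_1/\rho_1$. Theorem 5.3 allows the kernel of the larger process to decay arbitrarily fast. We do not know whether a completion exists when $\rho_1=\rho_2$ and $\alpha_1<\alpha_2$.

## 6. Applications

### 6.1 Seismology

Consider a model of the kind proposed in [2, Section 6.1], with finitely many regions and magnitudes, constant positive background rates, and Omori kernels
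$$
g_{xy}(t)=K_{xy}(t+t_0)^{-p_{xy}},\qquad t_0>0,\quad p_{xy}>1 .
$$
If the model is subcritical, then (A) holds. By Theorem 5.2, the shock times in any one region can be obtained by deleting events from a subcritical Hawkes process with an exponential kernel.

For a single mark there is an explicit sufficient condition. Let $g$ be regular and nonincreasing, with branching ratio $\rho_1\in(0,1)$, and let $\rho\in(\rho_1,1)$. Write $g$ as a mixture of indicators of intervals $[0,t]$ and apply (5.2). We get
$$
\int_s^\infty g(t-s)u(t)\,dt\le\rho_1\psi(\rho)+g(0)/\alpha .
$$
If the right side is less than $\rho_1\psi(\rho_1)$, then $1-\rho_1$ is a supersolution for $(g,1+cu)$, with some $c>1$ independent of $u$. Hence $h_{\alpha,\rho}$ completes $Y_{\eta,g}$ whenever
$$
\alpha>\frac{g(0)}{\rho_1\,(\psi(\rho_1)-\psi(\rho))}.
$$
For an Omori kernel with exponent $p$ we have $g(0)/\rho_1=(p-1)/t_0$. For example, if $\rho_1=0.5$ and $\rho=0.6$, then $\alpha=11(p-1)/t_0$ suffices.

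### 6.2 Finance

Consider two assets whose trades may occur simultaneously. Fix $q\in[0,1]$ and a regular kernel $f$ with $m=\int f\in(0,1/2)$. Put
$$
\lambda_t=1+\int_{(0,t)}f(t-s)\,d(N^1_s+N^2_s).
$$
Let each of the marks $(1,\Delta)$ and $(\Delta,1)$ have intensity $(1-q)\lambda_t$, and let the common mark $(1,1)$ have intensity $q\lambda_t$. Marks of zero intensity are omitted from $E$.

Both coordinates have intensity $\lambda_t$, and $G$ has spectral radius $2m$. Thus neither the marginal kernels of [2, Section 3.2] nor the stability condition depend on $q$.

The minimal solution in (5.3) takes one value $v$ on the two individual marks, and the value $2v$ on the common mark. The condition in (5.3) becomes
$$
\big((1+u)e^v-1\big)+(e^v-1)+q\big((1+u)e^v-1\big)(e^v-1)\le v/m .
$$
The largest admissible $u$ is attained at some $v>0$, and lowering $q$ then makes the inequality strict. So $\rho_*$ is strictly increasing in $q$.

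For $q=1$ we get $\rho_*=2m$. For $q=0$ we get $\psi(\rho_*)=e^{2m-1}/m-2$. When $m=1/4$, the value of $\rho_*$ rises from about $0.376$ to $0.5$. Common events therefore increase the branching ratio that a univariate model needs in order to contain one coordinate, although the marginal kernels stay the same.

## 7. Appendix

Here we prove the two lemmas used in Section 4.

### 7.1 Uniform bounds on exponential moments

**Lemma 7.1.** *Let the kernels $g_{xy}$ satisfy (A), and let $a\in(0,1]$ and $c>1$. There are $\delta_0>0$ and $M_0<\infty$ with the following property. Let $k$ be a branching rule with offspring densities $k_{xy}(s,t)$, $s<t$, such that*
$$
0\le k_{xy}(s,t)\le g_{xy}(t-s),\qquad k_{xx}(s,t)\ge a\quad\text{for }t-s\le a .
$$
*Let $v\ge0$ be bounded and measurable, and suppose that $w_{k,1+cv}$ is integrable over bounded time intervals. Then*
$$
\big[w_{k,\,e^{\delta_0}(1+v)}\big]\le M_0 .
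$$

*Proof.* Let $V_1$ and $w_1$ belong to $k$ and the weight $F_1=1+cv$. Fix $s$ and $x$, and put
$$
J(t)=\int_t^{s+a}w_1(t',x)\,dt',\qquad s\le t\le s+a .
$$
From $V_1=k(w_1-1)$ we get $V_1(t,x)\ge aJ(t)-1$. Since $J'=-w_1(\cdot,x)$, for every $p\in(0,1]$ we have
$$
\int_s^{s+a}(w_1e^{-pV_1})(t,x)\,dt\le e\int_s^{s+a}(-J')\,e^{-paJ}\,dt\le\frac{e}{pa}.
$$
Hence
$$
[w_1e^{-pV_1}]\le\frac{2e|E|}{pa^2}. \tag{7.1}
$$
Taking $p=1$ bounds $[F_1]$, and so $[v]$, by a constant.

For $\beta\in(0,1)$ put $F_0=e^\beta(1+\beta v)$. By (2.4) and $V^0\le1$,
$$
k(F_0e^{V^0}-1)\le G(e^{V^0}-1)+eB\,[F_0-1].
$$
By (2.5) we can fix $\beta$, independently of $k$ and $v$, so that the right side is at most $V^0$. Then $V_{k,F_0}\le1$.

Choose $p\in(0,1)$ with $c^{1-p}\beta^p=1$, and put $\delta_0=p\beta$ and $F=e^{\delta_0}(1+v)$. Hölder's inequality for two-term sums gives
$$
(1+cv)^{1-p}(1+\beta v)^p\ge1+v,
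$$
so that $F\le F_1^{1-p}F_0^p$. Hölder's inequality for expectations now gives $V_{k,F}\le(1-p)V_1+p$. Since also $F\le eF_1$, we obtain
$$
w_{k,F}\le e^2\,w_1e^{-pV_1}\quad\text{almost everywhere}.
$$
The result follows from (7.1). ∎

### 7.2 Domination of a branching sequence by independent Poisson processes

Let $(\mathcal S_j,\nu_j)$, $j\ge0$, be Borel probability spaces. Their elements are called pieces and have measurable sizes $|p|\ge1$. A bundle is a finite sequence of elements of one $\mathcal S_j$. Functions of a piece are extended to bundles by summation.

Let $\Xi_0,\Xi_1,\dots$ be random bundles. Suppose that, given the earlier bundles, $\Xi_j$ is a Poisson process on $\mathcal S_j$, listed in uniformly random order, with $\nu_j$-density
$$
Z_j(p')=\zeta^\circ(p')+\sum_{i<j}\zeta(\Xi_i,p').
$$
Here $\zeta^\circ\ge0$, and $0\le\zeta(p,p')\le\zeta_j(p)$ for $p'\in\mathcal S_j$.

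**Lemma 7.2.** *Let $\delta\in(0,1]$, $M\ge1$, $\theta=3M$ and $\sigma=\delta/(2\theta)$. Suppose that the following hold for all $i$ and all $p\in\mathcal S_i$.*

*(a) $\int e^{4\delta|p'|}\nu_i(dp')\le M$ and $\zeta^\circ\le\sigma$.*

*(b) $\sum_{j>i}\zeta_j(p)\le\sigma|p|$.*

*(c) $\zeta_j(p)\le b_{j-i}(e^{\delta|p|}-1)$ for $j>i$, where $b_m\ge0$ and $\sum_{m\ge1}b_m\le\sigma$.*

*Define $D_j$ by (4.2). Then $(\Xi_j)$ can be coupled with independent Poisson processes $\Pi_j$ of intensities $12D_j$ so that every nonempty $\Xi_j$ is a point of $\Pi_j$.*

*Proof.* Conditions (b) and (c) remain true for bundles, because $n\mapsto e^{\delta n}-1$ is superadditive.

By (a), $D_j$ has mass at most $1/2$. Extend it to a probability measure $\bar D_j$ by giving the remaining mass to the empty bundle. Let $\Xi_j'=\Xi_j$ if $\Xi_j$ is nonempty. Otherwise let $\Xi'_j$ be an independent sample from $\bar D_j$. Put
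$$
W_j=\sigma+\sum_{i<j}\zeta_j(\Xi_i),
$$
so that $Z_j\le W_j$. The main task is to prove that
$$
\mathbb E\big(e^{\theta W_j}\,\big|\,\Xi'_0,\dots,\Xi'_{j-1}\big)\le e. \tag{7.2}
$$

*The conditional law of the genuine bundles.* Given the past, the density of $\Xi_i$ with respect to $D_i$, at a bundle $\mathbf p=(p_1,\dots,p_k)$ with $k\ge1$, is
$$
e^{-\int Z_i\,d\nu_i}\ \frac{\theta^k}{k!}\,e^{-4\delta|\mathbf p|}\prod_{l=1}^kZ_i(p_l). \tag{7.3}
$$
The conditional probability that $\Xi_i$ is empty is $e^{-\int Z_i\,d\nu_i}$.

Condition on $\Xi'_i=\mathbf p_i$ for all $i<j$. Let $K$ be the set of indices $i<j$ for which $\mathbf p_i$ is nonempty. For $i\in K$, write $n_i=|\mathbf p_i|\ge1$, and let $k_i$ be the number of pieces in $\mathbf p_i$. Let $R\subset K$ be the set of indices for which $\Xi_i$ is nonempty. By Bayes' formula, the conditional law of $R$ is proportional to
$$
\prod_{i\in R}\Big(\frac{\theta^{k_i}}{k_i!}\,e^{-4\delta n_i-m_i}\prod_{p\in\mathbf p_i}\Big(\zeta^\circ(p)+\sum_{l\in R,\ l<i}\zeta(\mathbf p_l,p)\Big)\Big), \tag{7.4}
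$$
where $m_i=\sum_{i<l<j}\int\zeta(\mathbf p_i,\cdot)\,d\nu_l\ge0$.

Expand the inner products in (7.4). In each term, every piece of $\mathbf p_i$ points either to the symbol $\circ$ or to an index $l\in R$ with $l<i$. The pointers to indices define a graph on $R$, and the term factorizes over its connected components.

For nonempty $\Gamma\subset K$, let $z(\Gamma)$ be the sum of the terms with $R=\Gamma$ whose graph is connected. Then $R$ is distributed as the union of a random family of pairwise disjoint sets, chosen with probability proportional to $\prod z(\Gamma)$.

Removing sets from such a family leaves a disjoint family. So the probability that the family includes given distinct sets $\Gamma_1,\dots,\Gamma_m$ is at most $z(\Gamma_1)\cdots z(\Gamma_m)$.

Put $f_i=\theta\zeta_j(\mathbf p_i)$ and $f(\Gamma)=\sum_{i\in\Gamma}f_i$. Write $e^{f(R)}$ as the product of $1+(e^{f(\Gamma)}-1)$ over the family, and expand. Under the conditional law we obtain
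$$
\log\mathbb E\,e^{f(R)}\le\sum_\Gamma z(\Gamma)\big(e^{f(\Gamma)}-1\big)\le\sum_{i\in K}f_i\sum_{\Gamma\ni i}z(\Gamma)e^{f(\Gamma)} . \tag{7.5}
$$

*Reduction to trees.* Every connected graph on $\Gamma$ contains a spanning tree. Fix such a tree, and let $d_i$ be the number of neighbours of $i$ in the tree that are smaller than $i$. The corresponding edges are realized by distinct pieces of $\mathbf p_i$. So $d_i\le k_i$, and these pieces can be chosen in at most $k_i!/(k_i-d_i)!$ ways. For each remaining piece, the sum over its pointer is at most
$$
y_i=\sigma+\sum_{l\in\Gamma,\ l<i}\zeta_i(\mathbf p_l).
$$
Moreover,
$$
\frac{\theta^{k_i}}{k_i!}\,\frac{k_i!}{(k_i-d_i)!}\,y_i^{\,k_i-d_i}\le\theta^{d_i}e^{\theta y_i}.
$$
By (b) and $\theta\sigma=\delta/2$, each of $\theta\sum_{i\in\Gamma}y_i$ and $f(\Gamma)$ is at most $\delta\sum_{i\in\Gamma}n_i$. Put $J_{il}=J_{li}=\theta\zeta_i(\mathbf p_l)$ for $l<i$. We have shown that
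$$
z(\Gamma)e^{f(\Gamma)}\le\prod_{i\in\Gamma}e^{-2\delta n_i}\sum_{\text{trees on }\Gamma}\ \prod_{\text{edges }\{i,l\}}J_{il}. \tag{7.6}
$$

*Summation over trees.* Let $T_i^{(m)}$ be the total weight, as in (7.6), of the trees in $K$ with root $i$ and height at most $m$. Then $T_i^{(0)}=e^{-2\delta n_i}$. Decomposing a tree at its root gives
$$
T_i^{(m+1)}\le e^{-2\delta n_i}\exp\Big(\sum_{l\ne i}J_{il}T_l^{(m)}\Big).
$$
Using (b) for $l>i$ and (c) for $l<i$, we find that
$$
\sum_{l\ne i}J_{il}\,e^{-\delta n_l}\le\theta\sigma n_i+\theta\sigma\le\delta n_i .
$$
By induction, $T_i^{(m)}\le e^{-\delta n_i}$ for all $m$. So, by (c), the right side of (7.5) is at most
$$
\sum_{i\in K}f_ie^{-\delta n_i}\le\theta\sigma\le1/2 .
$$
Since $\theta W_j=\theta\sigma+f(R)$, this proves (7.2).

*The coupling.* Let $Q_j$ be the conditional law of $\Xi'_j$ given $\Xi'_0,\dots,\Xi'_{j-1}$, restricted to nonempty bundles. Let $q_j$ be its mass. The density (7.3), with $i=j$, is at most $e^{\theta W_j}$. Hence (7.2) gives
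$$
Q_j\le(1+e)D_j\le4D_j .
$$
By (7.2) and Jensen's inequality,
$$
1-q_j\ge\tfrac12\,\mathbb E\big(e^{-W_j}\,\big|\,\Xi'_0,\dots,\Xi'_{j-1}\big)\ge\tfrac12e^{-1/\theta}\ge\tfrac13 .
$$
Put $t_j=-q_j^{-1}\log(1-q_j)$. Then $t_j\le1/(1-q_j)\le3$, so $t_jQ_j\le12D_j$.

Now start from independent Poisson processes $\Pi_j$ and proceed recursively in $j$. Thin $\Pi_j$ to the intensity $t_jQ_j$, where $Q_j$ is evaluated at the bundles already chosen. Choose one retained point uniformly, or the empty bundle if no point is retained. Since $1-e^{-t_jq_j}=q_j$, the resulting sequence has the law of $(\Xi'_j)$.

Finally, sample $(\Xi_j)$ from its conditional law given $(\Xi'_j)$. Each nonempty $\Xi_j$ equals $\Xi'_j$, which is a point of $\Pi_j$. ∎
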